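# Fisher information regularization and the motion of point masses in one-step JKO schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational scheme of Li, Lu and Wang modifies the Jordan–Kinderlehrer–Otto scheme in two ways. It replaces the Benamou–Brenier problem by a single time difference, and it adds a multiple $\epsilon$ of the Fisher information to the energy. We show that the second modification is needed to compensate for the first. As $\epsilon$ and the time step $\tau$ vanish, the scheme converges for all aggregation drift equations with pointy potentials if and only if $\epsilon/\tau^3\to\infty$. When $\epsilon=o(\tau^3)$, which includes the unregularized linearized JKO scheme, we describe the limits for conical potentials. Diffuse mass moves correctly, but every point mass subject to a nonzero force is too slow. For small forces its speed is quadratic in the force, with an explicit constant. The proofs interpret the one-step cost as transport over an exponentially distributed time.

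## 1. Introduction

Consider the aggregation drift equation on $\mathbb R^d$,
$$\partial_t\rho+\nabla\cdot(\rho F[\rho])=0,\qquad F[\rho]=-\nabla V-\nabla W*\rho. \tag{1}$$
It is the Wasserstein gradient flow of
$$\mathcal E(\rho)=\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y).$$
For pointy potentials such as $W=|x|$ or $1-e^{-|x|}$, smooth data can form Dirac masses in finite time. The solution continues uniquely as a measure, with the convention $\nabla W(0)=0$, and the JKO scheme [12] converges to it [7]. Upwind schemes converge to it at order $1/2$, although some other finite volume discretizations fail after blow-up [8].

Li, Lu and Wang [13] proposed the scheme
$$\rho^{k+1}\in\arg\min_\rho\Big\{\frac1{2\tau}D(\rho|\rho^k)^2+\mathcal E(\rho)+\epsilon\,\mathcal I(\rho)\Big\}. \tag{2}$$
Here $\mathcal I(\rho)=4\int|\nabla\sqrt\rho|^2$ is the Fisher information, $\epsilon=\beta^{-2}\tau/2$ in their notation, and
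$$D(\rho|\mu)^2=\inf\Big\{\int\frac{|m|^2}{\rho}\ :\ \rho-\mu+\nabla\cdot m=0\Big\}.$$
They use $D$ to reduce the dimension of the problem, and $\mathcal I$ to gain positivity and convexity.

The case $\epsilon=0$ is the linearized JKO (LJKO) scheme of Cancès, Gallouët and Todeschi [6], who dispense with the regularization. They prove convergence of a finite volume version for the linear Fokker–Planck equation with positive data. The same one-step cost is used by Fu, Osher and Li [9]. The consistency calculations in [13, 9] are formal expansions for smooth solutions.

In the present work we ask whether the Fisher term can be dropped without changing the equation that is solved. It cannot. We prove the following.

- If $\epsilon\to0$ and $\epsilon/\tau^3\to\infty$, the scheme converges to the solution of (1), also after blow-up (Theorem 3.2). In the notation of [13] this is the range $\sqrt\tau\ll\beta\ll1/\tau$, which contains every fixed $\beta$.
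- If $\epsilon=o(\tau^3)$ and $W\sim\chi|x|$ at the origin, an atom of mass $M$ under a force $F\neq0$ moves with speed strictly less than $|F|$. For small forces its velocity is asymptotic to $|F|F/(2\chi M)$ (Theorem 4.1).
- The condition $\epsilon/\tau^3\to\infty$ is necessary for convergence in the class of pointy potentials (Theorem 5.1).

The heuristic reason is as follows. One step of (2) moves each particle for an exponentially distributed time of mean $\tau$, so it smears a moving cluster over a length of order $\tau$. Self-attraction resists this smearing and acts as friction. The Fisher term gives the cluster a width of order $\epsilon^{1/3}$, and the friction disappears when this width is much larger than $\tau$.

Thresholds of a different kind are known for other modifications of the JKO scheme. Entropic regularization adds diffusion unless it is small compared with $\tau$ [3] (see [2] for rates), and restriction to a grid requires a mesh finer than $\tau$ [10]. In those results the perturbation must be small enough, whereas here it must be large enough. We are not aware of an earlier inconsistency result for the LJKO scheme, or of a convergence result for (2) past blow-up.

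Section 2 represents the scheme by random paths. Section 3 proves convergence above the threshold, and Section 4 studies the limits below it. Section 5 gives examples, and Section 6 discusses what remains open.

## 2. Semi-discretization and random paths

### 2.1. Setting

We assume throughout:

**(A)** $V$ and $W$ are Lipschitz and $\lambda$-convex for some $\lambda\le0$, $V\in C^1(\mathbb R^d)$, and $W\in C^1(\mathbb R^d\setminus\{0\})$ is even with $W(0)=0$.

We call $W$ *conical with slope* $\chi\ge0$ if $W-\chi|x|\in C^1(\mathbb R^d)$. We write $\operatorname{sgn}x=x/|x|$, with $\operatorname{sgn}0=0$, and denote the Wasserstein distances by $\mathcal W_p$. Fix $L>\operatorname{Lip}V+\operatorname{Lip}W$, so that $\mathcal E$ is $L$-Lipschitz for $\mathcal W_1$. Primes denote independent copies of random variables, and $\mathcal E(Y)$ is the energy of the law of $Y$.

Equation (1) has at most one solution for a given $\rho_0\in\mathcal P_2(\mathbb R^d)$. Indeed, as in [7], the $\lambda$-monotonicity of $\nabla V$ and $\nabla W$ gives $\frac d{dt}\mathcal W_2^2\le4|\lambda|\mathcal W_2^2$ between two solutions.

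We also use a chain rule. If a process $Y_t$ has absolutely continuous paths, laws $\nu_t$, and $\mathbb E|Y_0|+\mathbb E\int_0^1|\dot Y_t|\,dt<\infty$, then
$$\mathcal E(Y_1)-\mathcal E(Y_0)=-\int_0^1\mathbb E\big[F[\nu_t](Y_t)\cdot\dot Y_t\big]\,dt. \tag{3}$$
To see this, differentiate $V(Y_t)$ and $W(Y_t-Y_t')$, note that $\dot Y_t=\dot Y_t'$ for a.e. $t$ at which $Y_t=Y_t'$, and symmetrize.

**Definition 2.1 (Admissible family).** An admissible family consists of parameters $\tau\to0$ and $0\le\epsilon\to0$, data $\rho^0\to\rho_0$ in $\mathcal W_2$ with $\epsilon\mathcal I(\rho^0)\to0$, and any choice of minimizers in (2). The Fisher term is omitted when $\epsilon=0$. The family converges to a curve $\rho_t$ if $\mathcal W_1(\rho^{\lfloor t/\tau\rfloor},\rho_t)\to0$ locally uniformly in $t\geq0$.

### 2.2. Transport over an exponential time

Let $\mathsf H$ be the Hilbert space of locally absolutely continuous paths $w:[0,\infty)\to\mathbb R^d$ with $w(0)=0$ and $|w|_{\mathsf H}^2=\int_0^\infty e^{-s}|\dot w|^2ds<\infty$. A *move* from a random point $X$ is a random path $w\in L^2(\mathbb P;\mathsf H)$, together with an exponential time $T$ of mean one that is independent of $(X,w)$. Its squared norm is $\|w\|^2=\mathbb E|w|_{\mathsf H}^2=\mathbb E|\dot w(T)|^2$.

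Integration by parts in $s$ gives, for Lipschitz $h\in C^1$,
$$\mathbb Eh(X+w(T))-\mathbb Eh(X)=\mathbb E\big[\nabla h(X+w(T))\cdot\dot w(T)\big]. \tag{4}$$
It also gives
$$\mathbb E[w(T)\mid X,w]=\int_0^\infty e^{-s}\dot w\,ds,\qquad\mathbb E|w(T)|\le\|w\|,\qquad\mathbb E|w(T)|^2\le4\|w\|^2. \tag{5}$$

**Proposition 2.2 (Path formulation).** *Let $\mu,\rho\in\mathcal P_2(\mathbb R^d)$. Then $D(\rho|\mu)$ is the infimum of $\|w\|$ over all moves with $X\sim\mu$ and $X+w(T)\sim\rho$. The infimum is attained if it is finite.*

This is a version of the description of discounted occupation measures in control theory [4]. We prove it by the mollification method of [1, Chapter 8].

*Proof.* Given a move, (4) shows that $m=\mathbb E[\dot w(T)\mid X+w(T)=x]\,\rho$ is an admissible flux. Jensen's inequality gives $D\le\|w\|$.

Conversely, let $m$ be an optimal flux. It exists because the action $\int|m|^2/\rho$ is lower semicontinuous. Convolve $\mu,\rho,m$ with a Gaussian of variance $\delta$, which does not increase the action. Let $\Phi_s$ be the local flow of the smooth field $m_\delta/\rho_\delta$. Put $\hat\rho=\int_0^\infty e^{-s}(\Phi_s)_\#\mu_\delta\,ds$, discarding trajectories once they blow up. Along backward trajectories,
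$$\frac d{ds}\big[e^{-s}\rho_\delta(\Phi_{-s})\det\nabla\Phi_{-s}\big]=-e^{-s}\mu_\delta(\Phi_{-s})\det\nabla\Phi_{-s}.$$
Integrating in $s$ gives $\hat\rho\le\rho_\delta$. Hence the trajectories starting from $\mu_\delta$ have mean discounted action at most $D^2$. Almost none of them blows up, so $\hat\rho$ has mass one and equals $\rho_\delta$.

We have obtained a move from $\mu_\delta$ to $\rho_\delta$ of norm at most $D$. Balls of $\mathsf H$ are compact for locally uniform convergence, so the laws of $(X,w)$ are tight as $\delta\to0$. Any limit is the required move. ∎

By (5), $\mathcal W_1\le D$ and $\mathcal W_2\le2D$. The second inequality is due to Peyre [14]. These bounds and lower semicontinuity show that (2) has minimizers.

### 2.3. Limit curves

Put $D_k=D(\rho^{k+1}|\rho^k)$. By Proposition 2.2 and successive conditioning, there is a chain
$$X_{k+1}=X_k+\tau w_k(T_k),\qquad X_k\sim\rho^k,\qquad\tau\|w_k\|=D_k, \tag{6}$$
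in which $T_k$ is independent of $w_k$ and of everything constructed before it. Markov chains are used in a related way for upwind schemes; see [8] and its references.

Fix $t_*>0$ and $N=\lceil t_*/\tau\rceil$. From now on $C$ denotes constants independent of $\tau$, $\epsilon$ and $k<N$. Write $\mathcal E_\epsilon=\mathcal E+\epsilon\mathcal I$ and $\Lambda_k=\mathcal E_\epsilon(\rho^k)-\mathcal E_\epsilon(\rho^{k+1})$. Minimality gives $D_k^2\le2\tau\Lambda_k$. Moreover $\sum\Lambda_k\le\epsilon\mathcal I(\rho^0)+L\sum D_k$ and $LD_k\le\frac12\Lambda_k+L^2\tau$. Therefore
$$\sum_{k<N}\frac{D_k^2}{2\tau}\le\sum_{k<N}\Lambda_k\le C. \tag{7}$$

**Lemma 2.3 (Compactness).** *Let $Z^\tau_t$ be the piecewise linear process with $Z^\tau_{k\tau}=X_k$. Along a subsequence, $Z^\tau$ converges in law, locally uniformly in time, to a process $Z\in H^1_{\rm loc}([0,\infty);L^2(\mathbb P))$. The family then converges to the laws $\rho_t$ of $Z_t$. The field $v_t(x)=\mathbb E[\dot Z_t\mid Z_t=x]$ satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$ and*
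$$\int_0^{t_*}\!\!\int|v_t|^2d\rho_t\,dt\le\liminf\sum_{k<N}\frac{D_k^2}\tau. \tag{8}$$

*Proof.* By (5) and (7), $\mathbb E\int_0^{t_*}|\dot Z^\tau|^2\le C$. This gives tightness and uniform integrability. In a Skorokhod representation, $\dot Z^\tau\rightharpoonup\dot Z$ in $L^2$. Everything except (8) follows.

For a smooth field $\zeta$ with compact support in $(0,t_*)\times\mathbb R^d$,
$$\iint\zeta\cdot v\,d\rho_t\,dt=\lim\sum_k\mathbb E\big[\zeta(k\tau,X_k)\cdot(X_{k+1}-X_k)\big].$$
By the first identity in (5), the $k$-th term is at most $D_k\|\zeta(k\tau,\cdot)\|_{L^2(\rho^k)}$. Cauchy–Schwarz and duality give (8). ∎

## 3. Convergence with Fisher information regularization

### 3.1. An estimate on the Fisher information

Let $S_s=e^{s\Delta}$. We use the convexity of $\mathcal I$ and the Blachman–Stam inequality [5] in the form
$$\mathcal I(S_s\mu)\le\big(\mathcal I(\mu)^{-1}+2s/d\big)^{-1}. \tag{9}$$
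Write $\mathcal I_k=\mathcal I(\rho^k)$. The energy estimate alone gives $\mathcal I_k\le C/\epsilon$. The sharp threshold requires a better bound.

**Lemma 3.1.** *If $\epsilon>0$, then $\tau\sum_{k<N}\mathcal I_k\le C(\epsilon^{-2/3}+\tau/\epsilon)$.*

*Proof.* Put $\mu=\rho^k$ and $I=\mathcal I_k$. For $0<r\le d/(2I)$, consider the competitor
$$\nu=(1-r\Delta)^{-1}\mu=\int_0^\infty e^{-s}S_{rs}\mu\,ds.$$
The flux $-r\nabla\nu$ gives $D(\nu|\mu)^2\le r^2I$. With $x=2rI/d\le1$, (9) gives
$$I-\mathcal I(\nu)\ge I\int_0^\infty\frac{xs\,e^{-s}}{1+xs}\,ds\ge xI\int_0^\infty\frac{s\,e^{-s}}{1+s}\,ds\ge\frac{2r}{3d}I^2.$$
Hence
$$\Lambda_k\ge\frac{2r}{3d}\,\epsilon I^2-Lr\sqrt I-\frac{r^2I}{2\tau}.$$

Suppose that $\epsilon I^{3/2}\ge3dL$, and choose $r=\min\{d/(2I),\ \tau\epsilon I/(3d)\}$. Then
$$\Lambda_k\ge\frac{r\epsilon I^2}{6d}=\min\Big\{\frac{\epsilon I}{12},\frac{\tau\epsilon^2I^3}{18d^2}\Big\}\ge\frac IC\min\{\epsilon,\tau\epsilon^{2/3}\}.$$
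We sum over such $k$ using (7). For all other $k$ we have $\mathcal I_k\le C\epsilon^{-2/3}$. ∎

### 3.2. Convergence

**Theorem 3.2 (Convergence above the threshold).** *Assume (A). Every admissible family with $\epsilon/\tau^3\to\infty$ converges to the solution of (1) with datum $\rho_0$.*

The proof passes to the limit in an energy dissipation inequality, in the spirit of [15].

*Proof.* Take a limit as in Lemma 2.3, and a smooth field $\xi$ with compact support in $(0,t_*)\times\mathbb R^d$. At step $k$, write $\mu=\rho^k$ and $\xi_k=\xi(k\tau,\cdot)$. Let $\Phi_s$ be the flow of $\xi_k$, and put
$$\nu=\int_0^\infty e^{-s}(\Phi_{\tau s})_\#\mu\,ds,\qquad\text{so that}\qquad\nu-\mu+\tau\nabla\cdot(\nu\xi_k)=0.$$
Then $D(\nu|\mu)^2\le\tau^2\int|\xi_k|^2d\nu$.

The identity
$$\big(\nabla\log(\Phi_s)_\#\mu\big)\circ\Phi_s=(\nabla\Phi_s)^{-T}\big(\nabla\log\mu-\nabla\log\det\nabla\Phi_s\big)$$
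gives $1+\mathcal I((\Phi_s)_\#\mu)\le e^{Cs}(1+\mathcal I_k)$. For small $\tau$ it follows that
$$\mathcal I(\nu)\le\mathcal I_k+C\tau(1+\mathcal I_k),\qquad\|\nu-\mu\|_{L^1}=\tau\|\nabla\cdot(\nu\xi_k)\|_{L^1}\le C\tau\big(1+\sqrt{\mathcal I_k}\big).$$

Both $\mu$ and $\nu$ have densities, so $W*\mu$ and $W*\nu$ are $C^1$. Thus
$$\begin{aligned}\mathcal E(\nu)-\mathcal E(\mu)&=\int\big(V+\tfrac12W*(\mu+\nu)\big)\,d(\nu-\mu)\\&=-\tau\int F[\nu]\cdot\xi_k\,d\nu+\frac\tau2\int\big(\nabla W*(\mu-\nu)\big)\cdot\xi_k\,d\nu.\end{aligned}$$
Using $\nu$ as a competitor in (2), we obtain
$$\frac{D_k^2}{2\tau}-\Lambda_k\le\tau\int\big(\tfrac12|\xi_k|^2-F[\nu]\cdot\xi_k\big)\,d\nu+C\tau\big(\epsilon+\epsilon\mathcal I_k+\tau+\tau\sqrt{\mathcal I_k}\big).$$
By Lemma 3.1 and Cauchy–Schwarz, the error terms sum to at most $C(\epsilon^{1/3}+\tau\epsilon^{-1/3})$. This tends to zero.

The map $\nu\mapsto\int F[\nu]\cdot\xi_k\,d\nu$ is narrowly continuous. Indeed, its interaction part has the bounded continuous kernel $-\frac12\nabla W(x-y)\cdot(\xi_k(x)-\xi_k(y))$. Also $\mathcal W_1(\nu,\rho^k)\le C\tau$. We sum over $k$ and pass to the limit, using (8) and $\epsilon\mathcal I(\rho^0)\to0$. Expressing $\mathcal E(\rho_{t_*})-\mathcal E(\rho_0)$ by (3), we find
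$$\int_0^{t_*}\!\!\int\big(\tfrac12|v|^2-F[\rho_t]\cdot v\big)\,d\rho_t\,dt\le\int_0^{t_*}\!\!\int\big(\tfrac12|\xi|^2-F[\rho_t]\cdot\xi\big)\,d\rho_t\,dt.$$
Letting $\xi\to F[\rho_t]$ in $L^2(d\rho_t\,dt)$ gives $v=F[\rho_t]$. By uniqueness, the whole family converges. ∎

## 4. Motion of atoms below the threshold

**Theorem 4.1 (Limits below the threshold).** *Assume (A), and let $W$ be conical with slope $\chi$. Let $(\rho,v)$ be a limit, as in Lemma 2.3, of an admissible family with $\epsilon/\tau^3\to0$. The case $\epsilon=0$ is allowed. For a.e. $t$ and $\rho_t$-a.e. $x$, the quantities*
$$v=v_t(x),\qquad F=F[\rho_t](x),\qquad a=\chi\,\rho_t(\{x\})$$
*have the following properties.*

1. *$|v-F|\le a/2$. In particular, $v=F$ away from atoms.*
2. *$|v|^2\le F\cdot v$. If $a>0$ and $F\ne0$, then $|v|<|F|$.*
3. *If $0<|F|\le a/60$, then*
$$\Big|v-\frac{|F|\,F}{2a}\Big|\le82\,\frac{|F|^{5/2}}{a^{3/2}}.$$

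The proof has three parts. We first remove the Fisher term, then study a single cluster under a constant force, and finally localize.

### 4.1. Removing the Fisher term

**Lemma 4.2.** *Let $\kappa=\epsilon/\tau^3\le1$. There are $e_k\ge0$ with $\sum_{k<N}e_k\le C\kappa^{1/6}$ such that*
$$\frac{D_k^2}{2\tau}+\mathcal E(\rho^{k+1})\le\min_\nu\Big\{\frac{D(\nu|\rho^k)^2}{2\tau}+\mathcal E(\nu)\Big\}+e_k.$$

*Proof.* We may assume $\epsilon>0$. Put $\mu=\rho^k$, and let $\nu$ attain the minimum, with optimal flux $m$. Comparison with $\mu$ gives $\mathcal W_1(\nu,\mu)\le D(\nu|\mu)\le2L\tau$. Take $r=\epsilon^{2/3}$ and $\vartheta=\kappa^{1/4}$, and define
$$\bar\mu=\frac1r\int_0^rS_s\mu\,ds,\qquad\tilde\nu=(1-\vartheta)S_r\nu+\vartheta\bar\mu,\qquad K_k=\frac1r\int_0^r\mathcal I(S_s\mu)\,ds.$$
By (9) and the arithmetic–geometric mean inequality, $K_k\le\sqrt{d\,\mathcal I_k/(2r)}$.

An admissible flux from $\mu$ to $\tilde\nu$ is
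$$(1-\vartheta)S_rm-\int_0^r(1-\vartheta s/r)\,\nabla S_s\mu\,ds.$$
The action is subadditive, so we may pair the two parts of this flux with the two parts of $\tilde\nu$. This gives $D(\tilde\nu|\mu)^2\le D(\nu|\mu)^2+r^2K_k/\vartheta$. We also have $\mathcal I(\tilde\nu)\le d/(2r)+K_k$ and $\mathcal W_1(\tilde\nu,\nu)\le\sqrt{2dr}+2\vartheta L\tau$. Testing (2) with $\tilde\nu$ proves the inequality with
$$e_k=C\Big[\Big(\frac{r^2}{\vartheta\tau}+\epsilon\Big)K_k+\frac\epsilon r+\sqrt r+\vartheta\tau\Big].$$

Lemma 3.1 gives $\sum\mathcal I_k\le C/\epsilon$, and hence $\sum K_k\le C\epsilon^{-5/6}\tau^{-1/2}$. Therefore $\sum e_k\le C(\kappa^{1/4}+\kappa^{1/6}+\kappa^{1/3})$. ∎

### 4.2. A single cluster

Let $\mathcal G(X)=\frac12\mathbb E|X-X'|$. This is a seminorm that vanishes on constants and satisfies $\mathcal G(X)\le\mathbb E|X|$.

Fix $F\in\mathbb R^d$ and $a\ge0$. Consider a chain of moves $X_{k+1}=X_k+w_k(T_k)$, $0\le k<n$, with $X_0\in L^2$. On the Hilbert space of moves that are measurable functions of $(X_k,w_k)$, define
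$$J_k(w)=\tfrac12\|w\|^2-F\cdot\mathbb Ew(T_k)+a\,\mathcal G(X_k+w(T_k)).$$
This functional is continuous and $1$-convex. It has a unique minimizer $w_k^*$, and
$$J_k(w)-J_k(w_k^*)\ge\tfrac12\|w-w_k^*\|^2. \tag{10}$$
Taking $w=0$ gives $\|w_k^*\|\le|F|+a$. Put $\eta_k=J_k(w_k)-J_k(w_k^*)$. The *velocity* and the *defect* of the chain are
$$c=\frac1n\mathbb E(X_n-X_0),\qquad\omega=\frac1n\Big(1+\sum_k\eta_k+a\,|\mathcal G(X_n)-\mathcal G(X_0)|\Big).$$

**Definition 4.3.** A vector $v$ is *attainable* for $(F,a)$ if $c\to v$ along a sequence of chains with $\omega\to0$.

**Proposition 4.4.** *Every attainable vector has properties 1–3 of Theorem 4.1.*

*Proof of properties 1 and 2.* Write $\langle\cdot\rangle$ for the average over $k$, and $c_k^*=\mathbb Ew_k^*(T_k)$. By (10), $\langle\|w_k-w_k^*\|\rangle\le\sqrt{2\omega}$. Hence
$$\langle c_k^*\rangle\to v,\qquad a\big\langle\mathcal G(X_k+w_k^*(T_k))-\mathcal G(X_k)\big\rangle\to0. \tag{11}$$
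Let $\ell u$ denote the path $s\mapsto su$. By (5),
$$J_k(w)=\tfrac12\|w-\ell F\|^2-\tfrac12|F|^2+a\,\mathcal G(X_k+w(T_k)).$$

For a constant vector $u$ we have $\mathcal G(Tu)=|u|/2$. Comparing $w_k^*$ with $w_k^*+\ell u$ gives
$$u\cdot(c_k^*-F)+\tfrac12|u|^2+\tfrac a2|u|\ge0.$$
Letting $u\to0$ in each direction gives $|c_k^*-F|\le a/2$. Property 1 follows.

Put $q_k=\|w_k^*-\ell F\|^2\ge|c_k^*-F|^2$. Inequality (10) with $w=0$ reads
$$q_k\le F\cdot(F-c_k^*)-a\big[\mathcal G(X_k+w_k^*(T_k))-\mathcal G(X_k)\big].$$
By (11),
$$|v-F|^2\le\limsup\langle q_k\rangle\le F\cdot(F-v),$$
which means $|v|^2\le F\cdot v$. To finish property 2, it suffices to exclude $v=F$ when $a>0$ and $F\ne0$.

Suppose $v=F$. Then $\langle q_k\rangle\to0$, and (11) gives $\langle\mathcal G(X_k+T_kF)-\mathcal G(X_k)\rangle\to0$. The variable $T-T'$ is symmetric and $|T-T'|$ is exponential. Since $|x+y|+|x-y|\ge2\max\{|x|,|y|\}$,
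$$\mathcal G(X_k+T_kF)-\mathcal G(X_k)\ge\frac{|F|}2\,\mathbb E\,e^{-|X_k-X_k'|/|F|}.$$
We can therefore choose one index in each chain, which we omit from the notation, such that $q\to0$ and $|X-X'|\to\infty$ in probability. For this index,
$$J(\ell F)-\min J\le a\sqrt q\to0. \tag{12}$$

Let $\xi(x)=\mathbb E\operatorname{sgn}(x-X')$. We have
$$0\le|x+y|-|x|-y\cdot\operatorname{sgn}x\le\min\{2|y|,\ |y|^2/(2|x|)\}.$$
Hence, for uniformly bounded fields $u$,
$$\mathcal G(X+Tu(X))=\mathcal G(X)+\mathbb E[\xi(X)\cdot u(X)]+o(1).$$
Consequently
$$J\big(\ell(F-a\xi(X))\big)-J(\ell F)=-\frac{a^2}2\,\mathbb E|\xi(X)|^2+o(1).$$
By symmetry, $3\,\mathbb E|\xi(X)|^2$ is the expected sum of the cosines of the angles of the triangle $X,X',X''$. This sum is at least $1$ when the three points are distinct, and that event has probability tending to one. So the right side is at most $-a^2/6+o(1)$, which contradicts (12). ∎

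Property 3 needs matching upper and lower bounds for one step. Dividing $X_k$, $w_k$ and $F$ by $a$, we assume $a=1$. Put
$$f=|F|\in(0,\tfrac1{60}],\qquad R=12f^2,\qquad\gamma=1-30f\ge\tfrac12.$$
Let $\pi$ be the projection onto the closed ball $\bar B_R(0)$. For a random point $X$, choose $z$ with $\mathbb E\pi(X-z)=0$. Such a point is a Huber center [11]. It exists because $\pi$ is the gradient of a coercive convex function. Let $B=\bar B_R(z)$, let $\mathcal A$ be the event $\{X,X'\in B\}$, and define
$$\mathcal Q(X)=\tfrac12\,\mathbb E\big[|X-X'|;\mathcal A\big]+\tfrac R2\,\mathbb P(\mathcal A^c)\in[0,R].$$
We fix one choice of $z$ for each $X_k$.

**Lemma 4.5 (Upper bound).** *We have $\ \min J_k\le\mathcal G(X_k)-\gamma\mathcal Q(X_k)-\frac{1-f}6f^3$.*

*Proof.* Write $X=X_k$ and translate so that $z=0$. We first show that
$$\mathcal G(X-\pi(X))\le\mathcal G(X)-\mathcal Q(X),\qquad\mathbb E|\pi(X)|\le4\mathcal Q(X). \tag{13}$$
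Under the map $\mathrm{id}-\pi$, the distance between two points $x,y\in B$ decreases by $|x-y|$. For every other pair it decreases by at least $R-\pi(x)\cdot\pi(y)/R$:

- If $x\in B$ and $y\notin B$, this follows from $|x-y|\ge|y|-x\cdot\operatorname{sgn}y$.
- If both points lie outside $B$, move them radially inward at unit speed for time $R$. Their distance decreases at the rate $\frac{|x|+|y|}{|x-y|}(1-\operatorname{sgn}x\cdot\operatorname{sgn}y)$, which is at least $1-\operatorname{sgn}x\cdot\operatorname{sgn}y$.

Since $\mathbb E\pi(X)=0$, we have $\mathbb E[\pi(X)\cdot\pi(X');\mathcal A^c]=-|\mathbb E[X;X\in B]|^2\le0$. This proves the first inequality in (13). The second follows from $\mathbb E|\pi(X)|\le\mathbb E|\pi(X)-\pi(X')|$.

For $y\in\mathbb R^d$, put $s_0=\sqrt{2|y|}$ and consider the uniformly decelerated path
$$p_y(s)=y-\tfrac12(s_0-s)_+^2\operatorname{sgn}y.$$
Both $\frac12|p_y|_{\mathsf H}^2$ and $\mathbb E|y-p_y(T)|$ are at most $s_0^3/6$. Take the random target $y=\frac12fF-\pi(X)$. Then
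$$J_k(p_y)\le\mathcal G(X-\pi(X))-\frac{f^3}2+\frac{2+f}6\,\mathbb Es_0^3.$$
We have $s_0^2\le f^2+2|\pi(X)|\le25f^2$, so $s_0^3\le f^3+15f|\pi(X)|$. By (13), $\mathbb Es_0^3\le f^3+60f\mathcal Q(X)$. The claim follows. ∎

**Lemma 4.6 (Lower bound).** *Let $w$ be a move from $X$, and put $Y=X+w(T)$. For every $g\in\mathbb R^d$ with $0<|g|\le2f$,*
$$g\cdot\mathbb Ew(T)\le\tfrac12\|w\|^2+\frac{|g|^3}{6\gamma}+\gamma\mathcal Q(Y).$$

*Proof.* Let $B=\bar B_R(z)$ be the ball associated with $Y$. Put $\theta=\mathbb P(Y\notin B)$, $\mathbf n=\operatorname{sgn}g$ and $y=\mathbf n\cdot(Y-z)$. Define
$$u(t)=\mathbb P(Y\in B,\ y\le t),\qquad b(t)=\min\{\gamma u(t),|g|\}\,\mathbf 1_{t\le R},\qquad H(t)=\int_{-\infty}^tb.$$
Then $0\le H\le2R|g|$. The function $b$ is upper semicontinuous with compact support, so it is a bounded pointwise limit of continuous functions. Thus (4) extends to $h(x)=H(\mathbf n\cdot(x-z))$, and gives $\mathbb E[b(y)\,\mathbf n\cdot\dot w(T)]\le\mathbb EH(y)$.

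Write $g=(|g|-b(y))\mathbf n+b(y)\mathbf n$, and recall that $\mathbb Ew(T)=\mathbb E\dot w(T)$. Young's inequality gives
$$g\cdot\mathbb Ew(T)\le\tfrac12\|w\|^2+\mathbb E\big[\tfrac12(|g|-b(y))^2+H(y)\big].$$
On the event $\{Y\in B\}$, the quantile transform gives
$$\tfrac12\,\mathbb E\big[(|g|-b(y))^2;Y\in B\big]\le\tfrac12\int_0^\infty(|g|-\gamma p)_+^2\,dp=\frac{|g|^3}{6\gamma}.$$
On the same event,
$$\mathbb E[H(y);Y\in B]\le\gamma\int u\,(1-\theta-u)\,dt=\frac\gamma2\,\mathbb E\big[|y-y'|;\ Y,Y'\in B\big].$$
The event $\{Y\notin B\}$ contributes at most
$$\theta\big(\tfrac12|g|^2+2R|g|\big)\le3f^2\theta\le\tfrac12\gamma R\,\theta.$$
Adding these three bounds proves the lemma. ∎

*Proof of property 3.* Since $J_k(w_k)=\min J_k+\eta_k$, the two lemmas give
$$(g-F)\cdot\mathbb Ew_k(T_k)\le\frac{|g|^3}{6\gamma}-\frac{1-f}6f^3+\eta_k+\big[\mathcal G(X_k)-\mathcal G(X_{k+1})\big]+\gamma\big[\mathcal Q(X_{k+1})-\mathcal Q(X_k)\big].$$
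Both brackets telescope. Average over $k$ and let $\omega\to0$. Using $1/\gamma\le1+60f$ and then Taylor's formula, we get
$$(g-F)\cdot v\le\frac{|g|^3-f^3}6+81f^4\le\tfrac12fF\cdot(g-F)+f|g-F|^2+81f^4.$$
Let $g-F$ range over the sphere of radius $f^{3/2}$. This gives $|v-\frac12fF|\le82f^{5/2}$, and completes the proof of Proposition 4.4. ∎

**Remark 4.7 (Cost of moving a narrow cluster).** The proof of Lemma 4.6 with $R\to\infty$ applies to all $g$ and all $\gamma>0$. Optimizing over both gives
$$\Big|\int x\,d(\rho-\mu)\Big|^3\le\frac94\,D(\rho|\mu)^2\,\mathcal G(\rho).$$
Thus the one-step cost of a fixed displacement blows up as the cluster contracts. This has no analogue for $\mathcal W_2$, under which a translation costs the same for every shape.

### 4.3. Localization

*Proof of Theorem 4.1.* For a.e. $s>0$, the process $Z$ is differentiable in $L^2(\mathbb P)$ at $s$, and $\dot Z_s=\dot Z_s'$ almost surely on $\{Z_s=Z_s'\}$. Fix such an $s<t_*$. By Besicovitch's differentiation theorem,
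$$\mathbb E[\dot Z_s\mid Z_s\in B_r(z)]\to v_s(z)\qquad\text{as }r\to0$$
for $\rho_s$-a.e. $z\in\operatorname{supp}\rho_s$. Fix such a $z$, and put $F=F[\rho_s](z)$ and $a=\chi\rho_s(\{z\})$. By Proposition 4.4, it suffices to show that $v_s(z)$ is attainable for $(F,a)$.

Take $h>0$, and $r>0$ with $\rho_s(\partial B_r(z))=0$. Let
$$k_0=\lfloor s/\tau\rfloor,\qquad n=\lfloor h/\tau\rfloor,\qquad A=\{X_{k_0}\in B_r(z)\},\qquad M=\mathbb P(A).$$
Conditioning on $A$ preserves the law and the independence of the times $T_k$, $k\ge k_0$. So under $\mathbb P_A=\mathbb P(\cdot\mid A)$, the variables $X_k/\tau$, $k_0\le k\le k_0+n$, form a chain in the sense of Section 4.2. A subscript $A$ refers to this conditional law.

All limits below are taken in the order $\tau\to0$, $h\to0$, $r\to0$. A diagonal argument then produces the sequence required by Definition 4.3.

*The velocity and the change of $\mathcal G$.* The velocity of the chain is $\mathbb E_A(X_{k_0+n}-X_{k_0})/(n\tau)$, which tends to $v_s(z)$. The last term of the defect is at most
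$$a\,\mathcal G_A\big((X_{k_0+n}-X_{k_0})/(n\tau)\big).$$
This vanishes if $a=0$. If $a>0$, it tends to zero because $\dot Z_s$ is almost surely constant on $\{Z_s=z\}$.

*The excess $\eta_k$.* Let $\tilde w$ equal $w_k^*$ on $A$ and $w_k$ elsewhere. Put $Y_0=X_{k+1}$ and $Y_1=X_k+\tau\tilde w(T_k)$. Proposition 2.2 and Lemma 4.2 give
$$\frac\tau2\|w_k\|^2+\mathcal E(Y_0)\le\frac\tau2\|\tilde w\|^2+\mathcal E(Y_1)+e_k. \tag{14}$$
Let $Y_\theta=(1-\theta)Y_0+\theta Y_1$. Write its law as $\nu_\theta=M\alpha_\theta+\nu^{\rm out}$, where $\alpha_\theta$ is its law under $\mathbb P_A$. Define
$$\sigma=\sup_{k,\theta}\big\|F-F[\nu_\theta]-a\operatorname{sgn}*\,\alpha_\theta\big\|_{L^2(\alpha_\theta)}.$$
Apply (3) along $Y_\theta$, once to $\mathcal E$ under $\mathbb P$ and once to $-F\cdot\mathbb E_AY+a\mathcal G_A(Y)$ under $\mathbb P_A$. After division by $M\tau$, (14) becomes
$$\eta_k\le\frac{e_k}{M\tau}+2\sigma\|w_k-w_k^*\|_A,$$
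where we used (5). By (10), $\eta_k\le2e_k/(M\tau)+8\sigma^2$. Since $\sum e_k\to0$ and $n\tau\to h$, it remains to prove that $\sigma\to0$.

*The local force.* Write $W=\chi|x|+W_0$ with $W_0\in C^1$. The function inside the norm defining $\sigma$ equals
$$\big[F+\nabla V+\nabla W_0*\nu_\theta+\chi\operatorname{sgn}*\,\nu^{\rm out}\big]+(\chi M-a)\operatorname{sgn}*\,\alpha_\theta. \tag{15}$$
By (7) and the bound on $w_k^*$, we have $\mathbb E|Y_\theta-X_{k_0}|\le C(\sqrt h+\tau)$. Hence, narrowly and uniformly in $k$ and $\theta$,
$$\alpha_\theta\to\delta_z,\qquad\nu_\theta\to\rho_s,\qquad\nu^{\rm out}\to\rho_s|_{\mathbb R^d\setminus\{z\}}.$$
Also $\chi M\to a$.

The bracket in (15) is bounded. As a function of $(x,\nu_\theta,\nu^{\rm out})$, it is continuous at $x=z$ and these limit measures, because the last of them does not charge $z$. Its value there is $F-F[\rho_s](z)=0$. Thus $\sigma\to0$, and the defect tends to zero. ∎

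## 5. Examples

### 5.1. Sharpness of the threshold

**Theorem 5.1 (Necessity of the regularization).**

1. *Assume (A), and let $W$ be conical with $\chi>0$. Suppose that, for a set of times of positive measure, the solution of (1) has an atom at which $F[\rho_t]\ne0$. Then there is $\kappa_0>0$ such that no admissible family with $\limsup\epsilon/\tau^3\le\kappa_0$ converges to this solution.*
2. *Let $(\tau,\epsilon)\to(0,0)$ be a given sequence of parameters. The scheme converges to the solution of (1) for all $V,W$ satisfying (A) and all admissible data if and only if $\epsilon/\tau^3\to\infty$.*

*Proof.* For part 1, suppose that no such $\kappa_0$ exists. A diagonal selection gives an admissible family with $\epsilon/\tau^3\to0$ that converges to the solution. Let $v$ be the velocity from Lemma 2.3. Then $\nabla\cdot((v_t-F[\rho_t])\rho_t)=0$ for a.e. $t$.

At an atom $z$, test this equation with $r\psi((x-z)/r)$, where $\psi\in C_c^\infty$, and let $r\to0$. We obtain $v_t(z)=F[\rho_t](z)$. This contradicts property 2 of Theorem 4.1.

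For part 2, sufficiency is Theorem 3.2. For necessity, take $V=0$, $W=|x|$ and $\rho_0=\frac12(\delta_{-\mathbf n}+\delta_{\mathbf n})$ with $|\mathbf n|=1$. The two atoms of the solution approach each other at speed $\frac12$ until $t=2$. So part 1 applies and gives a number $\kappa_0$.

The dilation $x\mapsto bx$ maps the scheme for $(|x|,\ \epsilon/b^4)$ to the scheme for $(b|x|,\ \epsilon)$, with the same $\tau$. It also maps the corresponding solutions of (1) to each other. If $\epsilon/\tau^3\le\kappa$ along a subsequence, choose $b^4\ge\kappa/\kappa_0$. The scheme then fails for $W=b|x|$ and the dilated datum. Admissible approximations of any datum $\rho_0$ are given by $S_{\sqrt\epsilon}\rho_0$. ∎

**Remark 5.2 (Smooth data).** For $W=|x|$ and $V=0$, every compactly supported solution collapses to a single atom in finite time [7]. Adding a nonconstant linear potential $V$ translates the solution at constant nonzero velocity. So part 1 applies to this energy for every smooth compactly supported datum.

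In the next two examples $W=|x|$, $V$ is convex, and $\epsilon=o(\tau^3)$. The subdifferential of the convex function $V+W*\rho_t$ at $x$ is the closed ball with center $-F[\rho_t](x)$ and radius $\rho_t(\{x\})$. By property 1 of Theorem 4.1, it contains $-v_t(x)$. Thus $-v_t$ is monotone on a set of full $\rho_t$-measure.

By the superposition principle [1, Theorem 8.2.1], $\rho_t$ is the law of a random integral curve of $v$. Monotonicity shows that the distance between two independent such curves does not increase. Hence atoms do not split in the limit.

### 5.2. Aggregation equation

Let $V=0$, and start from two atoms of masses $1-M$ and $M$, with $M$ small. Let $\mathbf n$ be the unit vector from the heavy atom to the light one. In (1), their velocities are $M\mathbf n$ and $-(1-M)\mathbf n$, and the center of mass is fixed.

In every limit of the scheme, until the atoms collide, properties 3 and 1 give the velocities
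$$\tfrac12M^2\mathbf n+O(M^{5/2})\qquad\text{and}\qquad-\mathbf n+O(M).$$
The center of mass therefore drifts with velocity $-M\mathbf n+O(M^2)$, although the energy is translation invariant.

### 5.3. Aggregation drift equation

Let $V=\sqrt{1+|x|^2}$ and $\rho_0=\delta_{z_0}$, with $z_0\ne0$ small. The solution of (1) is a single atom that approaches the origin exponentially fast.

Every limit of the scheme is a single atom $\delta_{z(t)}$ with $\dot z=-\frac12|z|z+O(|z|^{5/2})$. Hence $\frac d{dt}|z|^{-1}=\frac12+O(|z|^{1/2})$, and
$$|z(t)|\sim\frac2t\qquad\text{as }t\to\infty.$$
Below the threshold, exponential relaxation is replaced by algebraic relaxation.

## 6. Discussion

We have shown that the Fisher term in (2) determines whether the one-step scheme is consistent for pointy potentials. Keeping $\beta$ fixed as $\tau\to0$ gives the correct limit. Removing the term gives a scheme that still preserves mass and positivity and dissipates energy, but moves point masses at the wrong speed.

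Our results concern exact minimizers of the time-discrete problem on $\mathbb R^d$, without internal energy. They do not cover spatial discretization or logarithmic kernels.

Two questions remain open in this setting. First, Theorem 4.1 bounds the velocity of an atom for all forces and identifies it to leading order for small ones, but we have not proved that it is uniquely determined by $F$ and $a$. Second, for a fixed potential and datum, we do not settle the case where $\epsilon/\tau^3$ tends to a finite limit larger than $\kappa_0$.
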